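# CONSTRUCTING MACHINE-PRECISION TANH NETWORKS WITH OPTIMALLY SMALL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An accurate neural network is useful in floating-point arithmetic only if its weights have moderate size. We determine how small the weights of a one-hidden-layer tanh network can be when the target is analytic on an interval. Error $\varepsilon$ is attainable with $O(\log(1/\varepsilon))$ neurons, output weights of bounded $\ell^1$ norm, and hidden weights of size $O(\log\log(1/\varepsilon))$. This removes the aliasing floor from the quasi-interpolant bound of Deng et al. (2026) and reduces their weight bound exponentially. A matching lower bound gives the tradeoff between hidden slopes and output weights, including its leading constant. Under the same orders of weight growth, a hidden layer adapted to the target achieves nearly twice the convergence exponent of polynomials. Neurons must have different bandwidths to reach these rates: with a shared bandwidth, the optimal width is $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$.

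## 1 INTRODUCTION

Learned components of scientific software are often expected to be as accurate as the numerical routines they replace. For analytic functions on an interval, the benchmark is Chebyshev approximation, which reaches error $\varepsilon$ stably with $O(L)$ coefficients, where $L:=\log(1/\varepsilon)$. Multilayer perceptrons (MLPs) with one hidden layer can match this count (Mhaskar, 1996). However, the classical constructions rely on cancellation between very large output weights, which rounding destroys.

Deng et al. (2026) address this problem with quasi-interpolants. Their neurons lie on a grid of spacing $h$ and share one slope $\gamma$. With $\lambda=\gamma h$, $R$ halo nodes on each side, and stencil radius $K_c$, their main theorem bounds the error for the tanh kernel by

$$C_1(\lambda)e^{-c_1/h}+C_2e^{-c_2/\lambda}+C_3(\lambda)e^{-c_3\lambda R}+C_4(\lambda)e^{-c_4\lambda K_c}.\tag{1}$$

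For fixed $\lambda$, this gives width and weights $O(L)$, but only down to the aliasing floor $C_2e^{-c_2/\lambda}$. Lowering that floor to $\varepsilon$ requires $\lambda=O(1/L)$, and the halo term then calls for order $L^2$ neurons. Two questions remain:

1. **Convergence.** Can the error decrease geometrically in the width, with no floor, while the output weights stay bounded?
2. **Weight growth.** How large must the hidden weights be for this to happen?

We answer both for tanh networks.

- **We prove geometric convergence with bounded output weights.** Theorem 1 reaches every accuracy $\varepsilon$ with width $O(L)$ and all parameters $O(\log L)$. Its hidden layer is independent of the target. Theorem 4 halves the width by adapting the hidden layer.
- **We find the sharp law for weight growth.** If the output weights have $\ell^1$ norm at most $S$, the required slope is asymptotic to an explicit constant times $\log(L/\log S)$ (Corollary 3).
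- **We determine the cost of a shared bandwidth.** With one slope and bounded output weights, the optimal width is $\Theta(L\log L)$ (Theorem 5).

## 2 RELATED WORK

**Approximation of analytic functions by MLPs** Mhaskar (1996) proves geometric convergence for shallow networks with smooth activations. De Ryck et al. (2021) and Opschoor et al. (2024) give exponential rates for tanh networks. These constructions emulate polynomials by difference quotients, whose coefficients grow rapidly with the accuracy. The closest work to ours is Deng et al. (2026), from which we take the goal of combining logarithmic width with floating-point realizability.

**Prescribed features and coefficient constraints** Li et al. (2026) obtain optimal Sobolev rates with prescribed tanh features. Bi & Deng (2026) obtain such rates with localized activations and polynomially growing coefficient sums. Attali (2026) uses the analyticity of coefficient-constrained networks to limit their accuracy on non-analytic targets. Our lower bounds concern analytic targets.

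**Complex approximation** Huybrechs & Trefethen (2024) describe the connection between sigmoids and rational functions. Our proofs use almost analytic extensions (Dyn'kin, 1993), Runge's idea of moving poles, Möbius inversion, and double-exponential decay (Takahasi & Mori, 1974). Our slope lower bound rests on the exponential loss of digits in analytic continuation along a strip, quantified by Trefethen (2020).

**Sparsification and quadrature** We select neurons with the theorem of Batson et al. (2012), following its use in sampling discretization (Limonova & Temlyakov, 2022). Matching $2n$ moments with $n$ terms goes back to Gauss and Prony. Chunaev & Danchenko (2016) apply this idea to dilates of one analytic function, and add an auxiliary term to make the moment problem solvable.

## 3 CONSTRUCTING HIGH-PRECISION MLPS WITH SMALL WEIGHTS

We describe neurons by their poles (Section 3.1), outline the construction (Section 3.2), and state the error bounds (Section 3.3). Proofs are in Appendix B.

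### 3.1 NEURONS AND THEIR POLES

**Notation.** Let $\Omega=[-1,1]$, and let $\|\cdot\|_X$ be the supremum norm on $X$. A network of width $W$ is

$$g(x)=a_0+\sum_{j=1}^W a_j\tanh\big(\gamma_j(x-b_j)\big),\qquad a_j,b_j\in\mathbb R,\quad\gamma_j>0.$$

We call the $\gamma_j$ its *slopes*, the $b_j$ its *centers*, and $\sum_{j\ge0}|a_j|$ its *mass*.

For $\rho>1$, let $E_\rho$ be the open Bernstein ellipse with foci $\pm1$ and semi-major axis $A_\rho=(\rho+\rho^{-1})/2$. For a domain $D$ symmetric about $\mathbb R$, let $\mathcal A(D)$ be the real Banach space of bounded holomorphic functions with $f(\bar z)=\overline{f(z)}$. Our target class $\mathcal F_\rho$ is the closed unit ball of $\mathcal A(E_\rho)$.

**Partial fractions.** For $w=b+iy$ with $y>0$, set

$$\phi_w(z)=\tanh\frac{\pi(z-b)}{2y},\qquad p_w(z)=\frac{z-b}{(z-b)^2+y^2}.$$

The neuron $\phi_w$ has slope $\pi/(2y)$ and poles $b\pm iky$ for odd $k$. We also use $p_w$ when $y\le0$. For real $x$ it equals $\operatorname{Re}\,(x-w)^{-1}$. The partial fraction expansion of tanh and Möbius inversion give

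$$\frac{\pi}{4y}\phi_{b+iy}=\sum_{k\ge1\text{ odd}}p_{b+iky},\qquad p_{b+iy}=\sum_{k\ge1\text{ odd}}\mu(k)\frac{\pi}{4ky}\phi_{b+iky},\tag{2}$$

where $\mu$ is the Möbius function. The inversion is valid because $p_{b+ikly}(x)=O((kl)^{-2})$, so the double series converges absolutely.

### 3.2 FROM CAUCHY INTEGRALS TO MLPS

Cauchy's formula writes the target as an integral of poles, and (2) converts poles into neurons. Poles near the real axis would give steep neurons. We therefore move them to height about $\pi/(2\Gamma)$, at a cost in accuracy that is doubly exponentially small in $\Gamma$.

The result is an integral of neurons with slopes at most $\Gamma$, all uniformly bounded on one complex neighborhood of $\Omega$. Slightly more than $N$ of them suffice to reproduce the first $N$ Chebyshev coefficients of the integral, with only a constant-factor increase in mass. The remaining coefficients are geometrically small.

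### 3.3 ERROR ANALYSIS

**Theorem 1 (Error bound under weight constraints).** *Let $1<r<\rho$ and $0<\ell<A_\rho-A_r$. There is $C=C(\rho,r,\ell)$ with the following property. For all $W,\Gamma,S\ge C$, there are $W$ neurons with slopes at most $\Gamma$ and centers in $[-C,C]$, and a linear map from targets to output weights, such that for every $f\in\mathcal F_\rho$ the resulting network $g$ has mass at most $S$ and*

$$\|f-g\|_\Omega\le\underbrace{S\,r^{-W}}_{\text{finite width}}+\underbrace{S^{-e^{\ell\Gamma}}}_{\text{finite slope}}.\tag{3}$$

Taking $S=C$, $W=L/\log r+O(1)$ and $\Gamma=\ell^{-1}\log L+O(1)$ gives error $\varepsilon$. Every weight and bias is then $O(\log\log(1/\varepsilon))$.

The base $r$ can be arbitrarily close to $\rho$, and no fixed hidden layer admits a base above $\rho$ (Appendix A). Alternatively, taking $r$ near $1$ brings $\ell$ arbitrarily close to $A_\rho-1$. This limit is also sharp, at any width.

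**Theorem 2 (Slope lower bound).** *Let $a>A_\rho$ and $\ell>a-1$, and put $f_a(x)=(a-A_\rho)/(a-x)\in\mathcal F_\rho$. There is $C$ such that, for $\Gamma\ge C$ and $S\ge2$, every network with slopes at most $\Gamma$ and mass at most $S$ satisfies*

$$\|f_a-g\|_\Omega\ge S^{-e^{\ell\Gamma}}.$$

Let $\Gamma_\rho(\varepsilon,S)$ be the infimum of the slope bounds under which networks of mass at most $S$ approximate every $f\in\mathcal F_\rho$ within $\varepsilon$.

**Corollary 3 (Sharp weight law).** *For every $\delta\in(0,1)$ there is $C=C(\rho,\delta)$ such that, whenever $S\ge C$ and $L/\log S\ge C$,*

$$\frac{1-\delta}{A_\rho-1}\log\frac{\log(1/\varepsilon)}{\log S}\ \le\ \Gamma_\rho(\varepsilon,S)\ \le\ \frac{1+\delta}{A_\rho-1}\log\frac{\log(1/\varepsilon)}{\log S}.$$

*The upper bound is attained by a fixed hidden layer of width at most $CL$.*

If the hidden layer may depend on the target, networks with small weights converge faster than any fixed linear space of the same dimension.

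**Theorem 4 (Adapted hidden layer).** *Let $1<r<\rho$. There is $C=C(\rho,r)$ such that, for every $f\in\mathcal F_\rho$ and $W\ge2$, some network of width $W$ has mass at most $C$, centers in $[-C,C]$, slopes at most $C\log W$, and*

$$\|f-g\|_\Omega\le C\,r^{-2W}.$$

**Comparison to prior constructions.** Table 1 collects the resulting scalings. Our networks can be stored and evaluated to accuracy $O(\varepsilon)$ with $\log_2(1/\varepsilon)+\log_2\log L+O(1)$ mantissa bits (Appendix A).

| Construction | Width | Largest parameter | Range of $\varepsilon$ |
|---|---|---|---|
| Mhaskar (1996) | $O(L)$ | at least $\varepsilon^{-c}$ | all |
| Deng et al. (2026), fixed $\lambda$ | $O(L)$ | $O(L)$ | above a floor |
| Shared slope (Theorem 5) | $\Theta(L\log L)$ | $O(\log L)$ | all |
| Fixed layer (Theorem 1) | $(1+\delta)L/\log\rho$ | $O(\log L)$ | all |
| Adapted layer (Theorem 4) | $(1+\delta)L/(2\log\rho)$ | $O(\log L)$ | all |

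Table 1: Worst-case scalings for analytic targets, with $L=\log(1/\varepsilon)$ large and $\delta>0$ fixed. The last three constructions have mass $O(1)$.

## 4 THE COST OF A SHARED BANDWIDTH

The networks above use many different slopes. The next theorem gives the best possible width when all slopes agree, as they do in (1).

**Theorem 5 (Shared slope).**

*(a) For small $\varepsilon$, every $f\in\mathcal F_\rho$ is within $\varepsilon$ of a network with equispaced centers in a fixed interval, one slope $\gamma=O(\log L)$, mass $O(1)$, and width $O(L\log L)$.*

*(b) For every nonconstant $f\in\mathcal F_\rho$ there is $C$ such that any network with width $W$, one slope $\gamma\ge C$, and mass at most $S$, where $S\ge2$, satisfies*

$$\|f-g\|_\Omega\ge C^{-1}S^{-2}\gamma^{-3}e^{-CW/\gamma}.$$

*(c) Fix $a>A_\rho$. For small $\varepsilon$, a network with one slope and mass at most $e^{\sqrt L}$ needs width at least $cL\log L$ to approximate $f_a$ within $\varepsilon$.*

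On a uniform grid over a fixed interval, $W/\gamma$ is proportional to $1/\lambda$. By (b), fixed $\lambda$ and polynomially bounded weights allow at most algebraic convergence as $W\to\infty$, even for $\sin(2\pi x)$. This is consistent with the experiments of Deng et al., since a small fixed $\lambda$ can put the floor near `fp64` roundoff.

## 5 DISCUSSION

Logarithmic width is compatible with bounded output weights at every accuracy. At the optimum, the number of correct digits is proportional to $\log S$ and exponential in the largest slope. A modest increase in slope can therefore replace a large amount of cancellation.

Our results concern one input variable and the tanh activation, or equivalently the logistic sigmoid. We do not treat the GELU and Swish kernels that Deng et al. also cover. We have not optimized the constants or analyzed training, and we do not know the best exponent in Theorem 4 under bounded mass.

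## A DERIVATIONS FOR TABLE 1

**Width and weight magnitudes.** The last two rows follow from Theorems 1 and 4 with $r$ close to $\rho$. Mhaskar's networks have bounded slopes. Theorem 2 therefore forces their mass, and hence their largest weight, to grow at least like a power of $1/\varepsilon$ for $f_a$.

**Optimality of the width.** These bounds are classical. The class $\mathcal F_\rho$ contains every real polynomial of degree at most $n$ bounded by $\rho^{-n}$ on $\Omega$. Its worst-case distance from any $n$-dimensional space is thus at least $\rho^{-n}$ (Pinkus, 1985, Ch. II).

For arbitrary hidden layers with parameters bounded by $1/\varepsilon$, rounding the parameters gives an $\varepsilon$-net of cardinality $e^{O(WL)}$. The metric entropy of $\mathcal F_\rho$ in $C(\Omega)$ has order $L^2$ (Kolmogorov & Tikhomirov, 1959). Hence $W\ge cL$.

**Working precision.** Assume the standard floating-point model with unit roundoff $u$, and that tanh is computed with absolute error $O(u)$. Since tanh is 1-Lipschitz and the centers are bounded, rounding and evaluating a neuron incurs error $O(\Gamma u)$. With pairwise summation, the total error is $O(Su(\Gamma+\log W))$, which is $O(u\log L)$ for our networks. This estimate covers storage and evaluation, and excludes the computation of the weights.

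**Use of samples.** The interpolant of $f\in\mathcal F_\rho$ at $W+1$ Chebyshev points has error $O(\rho^{-W})$, and its $k$th Chebyshev coefficient is $O(\rho^{-k})$ (Trefethen, 2019, Chs. 4 and 8). It is therefore bounded on $E_{\rho'}$, uniformly in $W$, for each $\rho'<\rho$. Applying Theorem 1 to it with $\rho'$ near $\rho$ gives the same bounds up to a constant factor, using only samples in $\Omega$.

## B THEORETICAL RESULTS

Positive constants $c,C$ may change between occurrences. They depend only on the fixed data of each statement.

### B.1 PRELIMINARIES

Call a domain *admissible* if it is bounded, open, convex, symmetric about $\mathbb R$, and contains $\Omega$. For such $D$, the function $y\mapsto\operatorname{dist}(b+iy,D)$ is even and convex. Consequently,

$$\operatorname{dist}(b+iy,D)\text{ is nondecreasing in }|y|.\tag{4}$$

Let $\Phi(z)=z+\sqrt{z^2-1}$, with $|\Phi|>1$ off $\Omega$. The Chebyshev polynomials of the second kind satisfy $|U_{k-1}|\le k$ on $\Omega$, and their generating function gives

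$$\frac1{z-x}=2\sum_{k\ge1}\Phi(z)^{-k}U_{k-1}(x),\qquad x\in\Omega,\ z\notin\Omega.\tag{5}$$

By Cauchy's formula, every $F\in\mathcal A(E_s)$ has an expansion on $\Omega$ with real coefficients,

$$F=\sum_{k\ge1}u_k(F)U_{k-1},\qquad |u_k(F)|\le C\|F\|_{E_s}s^{-k}.\tag{6}$$

### B.2 INTEGRALS OF NEURONS WITH BOUNDED SLOPE

**Lemma 6 (Integral representation).** *Let $D_0\Subset D$ be admissible, and let $0<\ell<\operatorname{dist}(D_0,\mathbb R\setminus D)$. There is $C\ge2$ such that the following holds for all $\Gamma\ge C$ and $K\ge1$.*

*There are a positive measure $m$ with compact support in the upper half-plane and total mass $\|m\|\le C^K$, and a linear map $H\mapsto\nu_H$ from $\mathcal A(D)$ to real measures, such that $|\nu_H|\le\|H\|_D\,m$ and*

$$\Big\|H-\int\phi_w\,d\nu_H(w)\Big\|_\Omega\le C^K\exp(-Ke^{\ell\Gamma})\|H\|_D.$$

*For $w\in\operatorname{supp}m$, the neuron $\phi_w$ has slope at most $\Gamma$, center in $[-C,C]$, no pole within $1/C$ of $D_0$, and $\|\phi_w\|_{D_0}\le C$.*

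*Proof.* Fix $\ell<\ell_1<\ell_2<\operatorname{dist}(D_0,\mathbb R\setminus D)$. Choose an admissible $D_1\Subset D$ containing $\overline{D_0}$ and all real points at distance at most $\ell_2$ from $D_0$. A slight contraction of $D$ will do. Put

$$2\tau=\min\{\ell_2-\ell_1,\ \operatorname{dist}(D_0,\mathbb C\setminus D_1)\},\qquad R_0=\sup_{z\in D}|z|+\ell_1+2.$$

Fix $\delta\in(0,1/2)$ with $\delta R_0\le\tau$ and $\frac{1-\delta}{1+2\delta}\ell_1>\ell$. Define

$$\eta=\frac{\pi}{2(1-\delta)\Gamma},\qquad \kappa=\frac{\pi}{2(1+2\delta)\eta}=\frac{1-\delta}{1+2\delta}\Gamma,\qquad \Delta=e^K\exp(-Ke^{\ell\Gamma}).$$

We take $\Gamma$ large, so that $\eta$ is small.

**Step 1: a density vanishing at the real axis.** Take $\chi\in C_c^\infty(D)$ equal to $1$ on $D_1$, and let $\chi_0$ be its restriction to $\mathbb R$. For a smooth cutoff $\omega$ equal to $1$ near $0$, set

$$X(x+iy)=(1-\omega(y))\chi(x+iy)+\omega(y)\sum_{k=0}^3\chi_0^{(k)}(x)\frac{(iy)^k}{k!}.$$

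If $\omega$ has small enough support, then $X\in C_c^\infty(D)$. Also $X=1$ on $D_1$, because $x+iy\in D_1$ implies $x\in D_1$. Near the axis, $\bar\partial X=\chi_0^{(4)}(x)(iy)^3/12$. Thus $|\bar\partial X|\le C|y|^3$ everywhere.

Let $P$ be the primitive of $H$ with $P(0)=0$, so that $\|P\|_D\le C\|H\|_D$. Differentiating the Cauchy–Pompeiu formula for $XP$ gives

$$H(x)=-\frac1\pi\int\frac{P(\zeta)\,\bar\partial X(\zeta)}{(x-\zeta)^2}\,dA(\zeta),\qquad x\in\Omega.\tag{7}$$

**Step 2: moving poles off the axis.** Let $\zeta\in\operatorname{supp}\bar\partial X$ with $|\operatorname{Im}\zeta|<\eta$. Since $\zeta\notin D_1$ and $\eta$ is small, $\operatorname{dist}(\operatorname{Re}\zeta,D_0)\ge\ell_2$. By (4), the rectangle

$$Q_\zeta=\{w:\ |\operatorname{Re}(w-\zeta)|\le\ell_1,\ |\operatorname{Im}w|\le(1+\delta)\eta\}$$

has distance at least $2\tau$ from $D_0$. The entire function

$$\Theta_\zeta(w)=\exp\big(K\cos(\kappa\operatorname{Im}\zeta)-K\cosh(\kappa(w-\operatorname{Re}\zeta))\big)$$

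equals $1$ at $\zeta$. Hence, for $x\in\Omega$,

$$\frac1{(x-\zeta)^2}=\frac1{2\pi i}\oint_{\partial Q_\zeta}\frac{\Theta_\zeta(w)}{w-\zeta}\,\frac{dw}{(x-w)^2}.\tag{8}$$

On $Q_\zeta$ we have $|\Theta_\zeta(w)|\le\exp(K-c_0K\cosh\kappa t)$, where $t=\operatorname{Re}(w-\zeta)$ and $c_0=\cos\big(\frac\pi2\frac{1+\delta}{1+2\delta}\big)>0$. For large $\Gamma$, $c_0\cosh(\kappa\ell_1)\ge e^{\ell\Gamma}$. The vertical sides therefore contribute $O(\Delta)$ to (8). On the horizontal sides,

$$\int\frac{|\Theta_\zeta(w)|}{|w-\zeta|}\,|dw|\le\frac{2e^K}{\delta\eta}\int_{\mathbb R}e^{-c_0\cosh\kappa t}\,dt\le Ce^K,$$

since $\kappa\eta$ is constant.

Substitute (8) into the part of (7) with $|\operatorname{Im}\zeta|<\eta$, and drop the vertical sides. This gives a complex measure $\nu_H^1$, linear in $H$, with

$$H(x)=\int(x-w)^{-2}\,d\nu^1_H(w)+O(\Delta\|H\|_D).$$

Replacing $P$ by a constant and all densities by their moduli gives a measure $m_1$, independent of $H$, with $|\nu_H^1|\le\|H\|_Dm_1$. On its support, $|w|\le R_0$, $|\operatorname{Im}w|\ge\eta$, and $\operatorname{dist}(w,D_0)\ge2\tau$. The bound on $\bar\partial X$ yields

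$$\int|\operatorname{Im}w|^{-3}\,dm_1\le C+Ce^K\eta^{-3}\eta^4\le Ce^K.$$

**Step 3: real residues.** If $G$ is holomorphic near the closed disc of radius $\varrho$ about $w$, its Taylor series shows that

$$G'(w)=\frac1{\pi\varrho}\int_0^{2\pi}\operatorname{Re}G(w+\varrho e^{it})\,e^{-it}\,dt.$$

Apply this with $G(w)=(x-w)^{-1}$ and $\varrho=\delta|\operatorname{Im}w|\le\tau$. Then $G'(w)=(x-w)^{-2}$ and $\operatorname{Re}G(w)=p_w(x)$. Since $H$ is real on $\Omega$, we may take the real part of the resulting measure. Since $p_{\bar w}=p_w$, we may reflect it into the upper half-plane. We obtain

$$H=\int p_w\,d\nu_H^2(w)+O(\Delta\|H\|_D)\quad\text{on }\Omega,\tag{9}$$

where $\nu_H^2$ is real and linear in $H$, and

$$|\nu_H^2|\le\|H\|_Dm_2,\qquad\int y^{-2}\,dm_2\le Ce^K,$$

for a measure $m_2$ independent of $H$. Each $w=b+iy\in\operatorname{supp}m_2$ satisfies $|w|\le2R_0$, $\operatorname{dist}(w,D_0)\ge\tau$, and $y\ge(1-\delta)\eta=\pi/(2\Gamma)$.

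**Step 4: conversion to neurons.** Let $Y_0=10R_0$. Since $|\tanh u|\le2|u|$ for $|u|\le1/2$,

$$\|\phi_{b+iy}\|_D\le Y_0/y\qquad(|b|\le2R_0,\ y\ge Y_0).\tag{10}$$

Insert the second identity of (2) into (9), and split the sum at $ky=Y$, where $Y\ge Y_0$. The terms with $ky>Y$ define a linear operator $T$ on $\mathcal A(D)$. By (10),

$$\|T\|\le\int\sum_{k>Y/y}\frac{Y_0}{(ky)^2}\,dm_2\le\frac{2Y_0}{Y}\int y^{-1}\,dm_2\le\frac{Ce^K}{Y}.$$

Choose $Y=C'e^K$ so that $\|T\|\le1/2$.

For each $w$ there are at most $Y/y$ remaining terms, each with coefficient at most $1/y$ in modulus. They define a real measure $\nu_H^3$ with $|\nu_H^3|\le\|H\|_Dm_3$, where $\|m_3\|\le Y\int y^{-2}dm_2\le Ce^{2K}$. Thus

$$(I-T)H=\int\phi_w\,d\nu_H^3(w)+O(\Delta\|H\|_D)\quad\text{on }\Omega.$$

Apply this to $(I-T)^{-1}H$, whose norm is at most $2\|H\|_D$. The representation follows with $\nu_H=\nu^3_{(I-T)^{-1}H}$ and $m=2m_3$.

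**Step 5: bounds on the neurons.** On $\operatorname{supp}m$ we have $|b|\le2R_0$ and $\pi/(2\Gamma)\le y\le Y$. By (4), every pole of $\phi_w$ is at distance at least $\tau$ from $D_0$. If $y\ge Y_0$, then (10) bounds $\phi_w$. Otherwise, for $z\in D_0$, the argument $\pi(z-b)/(2y)$ stays at distance at least $\pi\tau/(2Y_0)$ from the poles of tanh. Tanh is bounded on that set. □

### B.3 SELECTING FINITELY MANY NEURONS

We use the following result (Batson et al., 2012, Theorem 3.1). If $d>1$ and finitely many vectors $v_i\in\mathbb R^n$ satisfy $\sum v_iv_i^{\mathsf T}=I$, then there are $s_i\ge0$, at most $\lceil dn\rceil$ of them nonzero, with

$$I\preceq\sum s_iv_iv_i^{\mathsf T}\preceq\kappa_d^2I,\qquad\kappa_d=\frac{\sqrt d+1}{\sqrt d-1}.$$

Write $\mathcal A(\overline{D_0})$ for the functions in $\mathcal A(D_0)$ that extend holomorphically to a neighborhood of $\overline{D_0}$, with norm $\|\cdot\|_{D_0}$.

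**Lemma 7 (Moment matching).** *In the setting of Lemma 6, fix $d>1$. Let $\xi_1,\dots,\xi_N$ be bounded real linear functionals on $\mathcal A(\overline{D_0})$. There are at most $\lceil d(N+1)\rceil$ neurons from $\operatorname{supp}m$, and linear maps taking $H\in\mathcal A(D)$ to a network $g_H$ on these neurons and to a function $R_H\in\mathcal A(\overline{D_0})$, such that:*

1. *the mass of $g_H$ and $\|R_H\|_{D_0}$ are at most $C^K\|H\|_D$;*
2. *$\xi_k(R_H)=0$ for $1\le k\le N$;*
3. *$\|H-g_H-R_H\|_\Omega\le C^K\exp(-Ke^{\ell\Gamma})\|H\|_D$.*

*The constant $C\ge2$ depends only on $D_0,D,\ell,d$.*

*Proof.* The map $w\mapsto\phi_w$ is continuous from $\operatorname{supp}m$ to $\mathcal A(\overline{D_0})$. Let $V\subset C(\operatorname{supp}m)$ be spanned by $1$ and the functions $w\mapsto\xi_k(\phi_w)$. Let $\mathbf v(w)$ list an $L^2(m)$-orthonormal basis of $V$.

By Carathéodory's theorem, $I=\int\mathbf v\mathbf v^{\mathsf T}dm$ is a finite positive combination of matrices $\mathbf v(w)\mathbf v(w)^{\mathsf T}$. The cited result then gives at most $\lceil d(N+1)\rceil$ points $w_j$ and weights $s_j>0$ with

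$$\|v\|_{L^2(m)}^2\le\|v\|_s^2:=\sum_js_jv(w_j)^2\le\kappa_d^2\|v\|_{L^2(m)}^2\qquad(v\in V).$$

The functional $v\mapsto\int v\,d\nu_H$ has norm at most $\|H\|_D\|m\|^{1/2}$ on $(V,\|\cdot\|_s)$. Let $v_H\in V$ be its Riesz representative, and put $a_j=s_jv_H(w_j)$. These coefficients are linear in $H$ and satisfy

$$\sum_ja_jv(w_j)=\int v\,d\nu_H\quad(v\in V),\qquad\sum_j|a_j|\le\|1\|_s\|v_H\|_s\le\kappa_d\|m\|\,\|H\|_D.$$

Set $g_H=\sum a_j\phi_{w_j}$ and $R_H=\int\phi_w\,d\nu_H-g_H$. The identity gives (2) of the lemma. The inequality and Lemma 6 give the other two claims. □

### B.4 THE ERROR BOUND AND THE WEIGHT LAW

**Proof of Theorem 1.** Choose $s\in(r,\rho)$ and $\ell'$ with $\ell<\ell'<A_\rho-A_s$. Choose $d>1$ with $r^d<s$. Apply Lemma 7 with $D=E_\rho$, $D_0=E_s$, exponent $\ell'$, $N=\lfloor W/d\rfloor-1$, and $\xi_k=u_k$. Let $C_1$ be its constant, and take $K=\log S/\log C_1$.

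The network $g_f$ has at most $W$ neurons and mass at most $S$. Since the first $N$ coefficients of $R_f$ vanish, (6) gives

$$\|R_f\|_\Omega\le CS\sum_{k>N}ks^{-k}\le Sr^{-W}$$

for large $W$. The remaining error is at most $S^{\,1-e^{\ell'\Gamma}/\log C_1}$, which is at most $S^{-e^{\ell\Gamma}}$ for large $\Gamma$. Neither threshold depends on $S$. □

**Proof of Theorem 2.** Let $\varepsilon=\|f_a-g\|_\Omega$. We may assume $\varepsilon<1$. Fix $\vartheta>1$ with $\vartheta(a-1)<\ell$, and put $\kappa=\vartheta\Gamma\ge2$.

On the strip $|\operatorname{Im}z|<\pi/(2\kappa)$, the argument of each neuron has imaginary part less than $\pi/(2\vartheta)$ in modulus. Hence $|g|\le CS$ there. For a suitable constant $C_1\ge1$, the function

$$F(z)=\frac{g(z)-f_a(z)}{C_1S}\cdot\frac{z-a}{z-a+2i}$$

is holomorphic and bounded by $1$ on the strip. It satisfies $|F|\le\varepsilon$ on $\Omega$ and $|F(a)|=(a-A_\rho)/(2C_1S)$.

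Map the strip onto the unit disc by $t=\tanh(\kappa(z-x_0)/2)$, where $x_0=1-1/\kappa$. The real segment $|t|\le t_0:=\tanh(1/2)$ corresponds to a subset of $\Omega$. In either half of the disc $|t|<t_0$, this segment has harmonic measure at least $1/2$ at points with $|t|\le t_0/4$. The two-constants theorem gives $|F|\le\varepsilon^{1/2}$ there.

Hadamard's three-circles theorem now gives

$$\log\frac1{|F(a)|}\ge c\log\frac1\varepsilon\,\log\frac1{t(a)}\ge c\,e^{-\kappa(a-1)}\log\frac1\varepsilon,$$

where we used $\log\coth(v/2)\ge2e^{-v}$ for $v>0$. Therefore

$$\log(1/\varepsilon)\le Ce^{\vartheta(a-1)\Gamma}\log S\le e^{\ell\Gamma}\log S$$

for large $\Gamma$. □

**Proof of Corollary 3.** For the upper bound, put $\ell=(A_\rho-1)/(1+\delta/2)$ and choose $r>1$ with $\ell<A_\rho-A_r$. Take $\Gamma=\ell^{-1}\log(2L/\log S)$ and $W=\lceil3L/\log r\rceil$. Since $S\le1/\varepsilon$, both terms of (3) are at most $\varepsilon^2$. This $\Gamma$ meets the stated bound when $L/\log S$ is large.

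For the lower bound, put $\ell=(A_\rho-1)/(1-\delta)$ and choose $a\in(A_\rho,1+\ell)$. By Theorem 2, any sufficient slope bound $\Gamma$ satisfies $\max(\Gamma,C)\ge\ell^{-1}\log(L/\log S)$. The right side exceeds $C$ when $L/\log S$ is large. □

### B.5 ADAPTING THE HIDDEN LAYER

**Proof of Theorem 4.** For bounded $W$, take $g=0$ and enlarge $C$. Otherwise fix $\sigma\in(r,\rho)$ and $\beta>0$ with $r^{1+6\beta}<\sigma$, and put

$$n=\Big\lfloor\frac{W-8}{1+6\beta}\Big\rfloor,\qquad N=\lceil\beta n\rceil.$$

Let $A,B$ be the semi-axes of $E_\sigma$ and $\zeta(\theta)=A\cos\theta+iB\sin\theta$, so that $\Phi(\zeta(\theta))=\sigma e^{i\theta}$. By (6), there is $M=M(\rho,\sigma)>0$ with $\sum_k\sigma^k|u_k(f)|\le M/4$. Let

$$\mathcal C=\Big\{\mathbf c\in\mathbb R^{2n-1}:\ \sum_k|c_k|\le M/2\Big\}.$$

**Step 1: Gauss quadrature.** For $\mathbf c\in\mathcal C$, the density $\pi^{-1}(M+\sum c_k\cos k\theta)$ is positive on $[0,\pi]$. Its $n$-point Gauss rule in the variable $\cos\theta$ has ordered nodes $\theta_j$ and weights $t_j>0$ with

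$$\sum_jt_j=M,\qquad\sum_jt_j\cos k\theta_j=c_k/2\quad(1\le k<2n).$$

The nodes and weights are continuous in $\mathbf c$, because the moment matrices are positive definite and the orthogonal polynomials have simple zeros. Taking real parts in (5) gives

$$Q_{\mathbf c}:=-\sum_jt_jp_{\zeta(\theta_j)}=\sum_{k<2n}c_k\sigma^{-k}U_{k-1}+O(n\sigma^{-2n})\quad\text{on }\Omega.\tag{11}$$

**Step 2: one neuron per node.** Fix $\delta\in(0,\pi/8)$ so small that

$$\alpha:=A\cos4\delta>1,\qquad q:=\frac{5B\delta}{\alpha-1}\le\sigma^{-2/\beta}.$$

Let $\chi:[0,\pi]\to[0,1]$ be continuous, equal to $0$ outside $[\delta,\pi-\delta]$ and to $1$ on $[2\delta,\pi-2\delta]$. Omitting terms with $\chi(\theta_j)=0$, define

$$G_{\mathbf c}=-\sum_jt_j\chi(\theta_j)\frac{\pi}{4B\sin\theta_j}\phi_{\zeta(\theta_j)}.$$

This network has at most $n$ neurons, and its mass, slopes and centers are bounded independently of $n$. By (2), $H_{\mathbf c}:=Q_{\mathbf c}-G_{\mathbf c}=\sum_jt_jh_{\theta_j}$, where

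$$h_\theta=\chi(\theta)\sum_{k\ge3\text{ odd}}p_{A\cos\theta+ikB\sin\theta}-(1-\chi(\theta))p_{\zeta(\theta)}.$$

A pole $x+iy$ of the first term satisfies $x^2/A^2+y^2/B^2\ge1+8\sin^2\delta$. A pole of the second satisfies $|x|\ge A\cos2\delta$. For a fixed $s'>\sigma$ close to $\sigma$, all these poles therefore stay a positive distance from

$$D=E_{s'}\cap\{|\operatorname{Re}z|<A\cos3\delta\}.$$

It follows that $\theta\mapsto h_\theta$ is continuous from $[0,\pi]$ to $\mathcal A(D)$. Hence $\mathbf c\mapsto H_{\mathbf c}$ is continuous, and $\|H_{\mathbf c}\|_D\le C$ uniformly in $n$.

**Step 3: correction by few neurons.** Choose $s\in(\sigma,s')$ so close to $\sigma$ that the vertical sides $\Sigma_\pm$ of

$$D_0=E_s\cap\{|\operatorname{Re}z|<\alpha\}$$

have half-length at most $5B\delta$. This is possible because their half-length at $s=\sigma$ is $B\sin4\delta$. Let $\Sigma_0$ be the union of the two elliptical arcs of $\partial D_0$, and orient $\partial D_0$ counterclockwise. Define

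$$v_k(F)=\frac1{\pi i}\int_{\Sigma_0}F\,\Phi^{-k}\,dz,\qquad v_k^\pm(F)=\frac1{2\pi i}\int_{\Sigma_\pm}F(z)(z\mp\alpha)^{k-1}dz.$$

These functionals are real on $\mathcal A(\overline{D_0})$ by conjugation symmetry.

Apply Lemma 7 to the $3N$ functionals with $1\le k\le N$. Use $d=2$, $K=1$, any permitted $\ell$, and $\Gamma=C\log n$ large enough that $\exp(-e^{\ell\Gamma})\le\sigma^{-2n}$. Write $R_{\mathbf c}=R_{H_{\mathbf c}}$. This function depends continuously on $\mathbf c$, and $\|R_{\mathbf c}\|_{D_0}\le C$.

Express $R_{\mathbf c}(x)$, for $x\in\Omega$, by Cauchy's formula on $\partial D_0$. On $\Sigma_\pm$, expand $(z-x)^{-1}$ in powers of $z\mp\alpha$. The series has ratio at most $q$, and its first $N$ terms integrate to zero. These sides contribute $O(q^N)=O(\sigma^{-2n})$. Using (5) on $\Sigma_0$, we get

$$R_{\mathbf c}=\sum_{k>N}v_k(R_{\mathbf c})U_{k-1}+O(\sigma^{-2n}),\qquad|v_k(R_{\mathbf c})|\le Cs^{-k}.\tag{12}$$

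The network $g_{\mathbf c}=G_{\mathbf c}+g_{H_{\mathbf c}}$ has width at most $n+2(3N+1)\le W$, and has the required mass, slopes and centers. On $\Omega$ it equals $Q_{\mathbf c}-R_{\mathbf c}+O(\sigma^{-2n})$. By (11) and (12),

$$g_{\mathbf c}=\sum_{k<2n}\big(c_k\sigma^{-k}-v_k(R_{\mathbf c})\big)U_{k-1}+O(n\sigma^{-2n}).\tag{13}$$

**Step 4: a fixed point.** Define the continuous map

$$\Psi(\mathbf c)_k=\sigma^k\big(u_k(f)+v_k(R_{\mathbf c})\big),\qquad1\le k<2n.$$

Since $v_k(R_{\mathbf c})=0$ for $k\le N$, for large $n$ we have

$$\sum_k|\Psi(\mathbf c)_k|\le M/4+C(\sigma/s)^N\le M/2.$$

Thus $\Psi$ maps $\mathcal C$ into itself, and Brouwer's theorem gives a fixed point. At that point, the coefficients in (13) equal $u_k(f)$. The tail of $f$ is $O(n\rho^{-2n})$, so

$$\|f-g_{\mathbf c}\|_\Omega\le Cn\sigma^{-2n}\le Cr^{-2W}.\qquad\square$$

### B.6 NETWORKS WITH A SHARED SLOPE

**Proof of Theorem 5(a).** Fix $\tau>0$ with $b_*:=1+2\tau<A_\rho$, and put $y=\pi/(2\gamma)$. For large $\gamma$, the rectangle $Q=\{|\operatorname{Re}z|\le b_*,\ |\operatorname{Im}z|\le2y\}$ lies in a fixed compact subset of $E_\rho$.

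Let $\psi(u)=\tanh(\sinh u)$. For $|\operatorname{Im}u|\le\pi/4$ we have $|\operatorname{Im}\sinh u|\le|\operatorname{Re}\sinh u|+1$, so $\sinh u$ stays away from the poles of tanh. Thus $\psi$ is holomorphic on this strip, and

$$|\psi(u)-\operatorname{sgn}\operatorname{Re}u|\le C\exp(-ce^{|\operatorname{Re}u|}).$$

Cauchy's estimate gives $|\psi'(u)|\le Ce^{-|\operatorname{Re}u|}$ for $|\operatorname{Im}u|\le\pi/8$. Define

$$F(z)=\tfrac12f(z)\Big[\psi\big(\tfrac\gamma4(z+1+\tau)\big)-\psi\big(\tfrac\gamma4(z-1-\tau)\big)\Big],\qquad\Delta=\exp(-ce^{\gamma\tau/4}).$$

Then $F=O(1)$ on $Q$, $F=f+O(\Delta)$ on $\Omega$, and $F=O(\Delta)$ on the vertical sides of $Q$.

For $x\in\Omega$, integrate $\gamma F(z)\coth(\gamma(z-x))$ around $Q\cap\{|\operatorname{Im}z|\le y\}$. The only possible pole inside is $x$, and $\coth(u\pm i\pi/2)=\tanh u$. Hence

$$f(x)=\int_{-b_*}^{b_*}\alpha(b)\tanh(\gamma(x-b))\,db+O(\Delta),\qquad\alpha(b)=\frac{\gamma}{2\pi i}\big[F(b+iy)-F(b-iy)\big].$$

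The density $\alpha$ is real for real $b$. Apply the midpoint rule with spacing $h=2b_*/W\le1/\gamma$. This gives a network with output weights $h\alpha(b_j)$.

The integrand is holomorphic and $O(\gamma)$ on the rectangle $|\operatorname{Re}b|\le b_*$, $|\operatorname{Im}b|\le y/2$, and is $O(\gamma\Delta)$ on its vertical sides. By the residue theorem, the quadrature error is a signed sum of its integrals against $(1+e^{\mp2\pi i(b+b_*)/h})^{-1}$ over the upper and lower halves of the boundary. These kernels are at most $1$ on the vertical sides and $O(e^{-\pi y/h})$ on the horizontal sides. The total error is therefore $O(\Delta+\gamma e^{-cW/\gamma})$.

For real $b$,

$$|\alpha(b)|\le\tfrac12\sup_{|t|\le y}|F'(b+it)|\le C+C\gamma e^{-\gamma\,||b|-1-\tau|/4}.$$

Since $\gamma h\le1$, the mass is $O(1)$. Taking $\gamma=C\log L$ and $W=\lceil C\gamma L\rceil$ completes the proof. □

**Proof of Theorem 5(b).** Let $\varepsilon=\|f-g\|_\Omega$, and define

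$$\mathcal B(z)=\prod_{j=1}^W\beta\big(e^{\gamma(z-b_j)/2}\big),\qquad\beta(q)=\frac{q^2-i\sqrt2\,q-1}{q^2+i\sqrt2\,q-1}.$$

Here $\beta$ is the Blaschke product of the upper half-plane with zeros $e^{i\pi/4}$ and $e^{3i\pi/4}$. Thus $|\mathcal B|\le1$ on the strip $0\le\operatorname{Im}z\le2\pi/\gamma$, and $\mathcal B$ cancels all poles of $g$ there.

The function $g\mathcal B$ is bounded and holomorphic on the strip. Since $g$ has period $i\pi/\gamma$, we have $|g\mathcal B|\le S$ on both boundary lines, and hence throughout. For large $\gamma$, it follows that $(g-f)\mathcal B$ is bounded by $2S$ on $\Omega+i[0,2\pi/\gamma]$, and by $\varepsilon$ on the bottom side.

Fix a nondegenerate closed interval $J\subset(-1,1)$ on which $f'\ne0$. Let $z=x+i\pi/\gamma$ with $x\in J$. The harmonic measure of the bottom side at $z$ tends to $1/2$ as $\gamma\to\infty$, uniformly on $J$, so we may assume it is at least $1/3$. Also $g(z)=g(x)$ is real, while $|\operatorname{Im}f(z)|\ge c/\gamma$. The two-constants theorem gives

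$$\frac c\gamma|\mathcal B(z)|\le\varepsilon^{1/3}(2S)^{2/3}.$$

Substituting $t=e^{\gamma(x-b_j)/2}$ in each factor yields

$$\int_{\mathbb R}-\log|\mathcal B(x+i\pi/\gamma)|\,dx=\frac{2W}\gamma\int_0^\infty\log\frac{t^2+\sqrt2\,t+1}{t^2-\sqrt2\,t+1}\,\frac{dt}t=\frac{CW}\gamma.$$

The integrand on the left is nonnegative, so some $x\in J$ has $|\mathcal B(z)|\ge e^{-CW/\gamma}$. Cubing the previous inequality at this point proves (b). □

**Proof of Theorem 5(c).** Theorem 2 with $S=e^{\sqrt L}$ gives $\gamma\ge c\log L$. If $\gamma\le e^{L/6}$, then (b) gives

$$L\le C+2\sqrt L+L/2+CW/\gamma,$$

so $W\ge cL\log L$.

It remains to exclude the case $\gamma>e^{L/6}$ and $W\le L^2$. Some open subinterval of $\Omega$ of length $2/(W+1)$ contains no center. On its middle half, $g$ varies by at most $2Se^{-\gamma/(W+1)}\le\varepsilon$, whereas $f_a$ varies by at least $c/L^2$. For small $\varepsilon$, this contradicts $\|f_a-g\|_\Omega\le\varepsilon$. □
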